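# Approximating Optimal Transport via Convex Programs Requires Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear program that defines optimal transport (OT) between two measures on $n$ points has $n^2$ variables. Low-rank and sparse factorizations of the transport plan use far fewer, but they give non-convex problems. This paper asks whether a convex reformulation can achieve a similar saving when the cost matrix has low rank. We prove that in general it cannot. For every $\delta>0$, there is a squared Euclidean cost in dimension $\operatorname{polylog} n$ for which every linear, second-order cone or exponential cone program that expresses the OT distance as a function of the marginals has size at least $n^{2-\delta}$. The bound is unconditional and also holds for approximate formulations. The same construction shows that the worst-case extension complexity of edge polytopes and stable set polytopes of bipartite graphs is $n^{2-o(1)}$. The best published lower bound was $\Omega(n\log n)$.

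## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other. In barycenter problems, distributionally robust optimization and gradient flows, the measures are themselves unknowns. One then needs a program that represents the OT distance for all marginals at once. Kantorovich's linear program does so with $n^2$ variables, where $n$ is the size of the supports.

This size is prohibitive, and it looks wasteful, since the squared Euclidean cost in $\mathbb R^d$ has rank at most $d+2$. Three lines of work bear on whether it can be reduced.

**Factorized transport plans.** Forrow et al. [2019] and Scetbon et al. [2021] restrict the plan to have small non-negative rank. Liu et al. [2021] add a sparse component and observe that $2n-1$ sparse entries make the model exact. Their iterations take time linear in $n$ when the cost has low rank and the iterates stay sparse. All these models are non-convex, and the convergence guarantees concern stationary points.

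**Compact convex formulations.** Some costs admit smaller programs with no loss of convexity. The shortest-path cost of a sparse graph needs one flow variable per arc. For the squared Euclidean cost on a $d$-dimensional grid, Auricchio et al. [2018] use $dn^{1+1/d}$ variables.

**Lower bounds on formulations.** The size of linear formulations is governed by non-negative rank [Yannakakis, 1991]. For costs in $\{0,1\}$, the relevant objects are the edge polytope and the stable set polytope of a bipartite graph. Both have formulations of size $O(n^2/\log n)$ [Fiorini et al., 2013; Aprile et al., 2017]. The best published lower bound is $\Omega(n\log n)$ [Aprile et al., 2017]. Hrubeš and Talebanfard [2023] record as open whether $O(n^c)$ is possible for some $c<2$.

In this paper, we show that Kantorovich's exponent is optimal. Our contributions are the following.

1. We prove a lower bound of $n^{2-\delta}$ on the number of constraints, for a cost of polylogarithmic rank. It allows any number of auxiliary variables and equations, arbitrary convex constraints of bounded dimension, and an additive error.
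2. We deduce that the worst-case extension complexity of both polytopes above is $n^{2-o(1)}$, which answers the open question negatively.
3. We show that on regular grids, in contrast, $O(n\log n)$ linear inequalities suffice.

**Notation.** Vectors and matrices are set in bold, and $[m]=\{1,\dots,m\}$. The indicator of a set $\mathcal A$ is $1_{\mathcal A}$. Given weights $\omega_t$ and a set $U$, we put $\omega(U)=\sum_{t\in U}\omega_t$. For disjoint $U^+,U^-\subseteq V$, the *subcube* that *fixes* $U=U^+\cup U^-$ is $\mathcal J=\{x\subseteq V: U^+\subseteq x,\ x\cap U^-=\emptyset\}$. We write $w(\mathcal J,y)=\sum_{x\in\mathcal J}w(x,y)$. Logarithms are natural.

## 2 Preliminaries

### 2.1 Optimal Transport and Reduced Costs

For a cost matrix $\mathbf C\in\mathbb R^{n\times n}$ and probability vectors $\mathbf p,\mathbf q$, let

$$\operatorname{OT}(\mathbf p,\mathbf q)=\min\{\langle\mathbf C,\mathbf T\rangle:\mathbf T\ge0,\ \mathbf T\mathbf 1=\mathbf p,\ \mathbf T^\top\mathbf 1=\mathbf q\}.$$

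Potentials $(\mathbf u,\mathbf v)$ are *feasible* if every reduced cost $C_{ij}-u_i-v_j$ is non-negative. In that case $\operatorname{OT}(\mathbf p,\mathbf q)\ge\langle\mathbf u,\mathbf p\rangle+\langle\mathbf v,\mathbf q\rangle$.

### 2.2 Convex Formulations

**Definition 1.** A *formulation of size $N$ and width $r$* is a program

$$\operatorname{val}(\mathbf p,\mathbf q)=\inf_{\mathbf z}\{f(\mathbf p,\mathbf q,\mathbf z):\ L_0(\mathbf p,\mathbf q,\mathbf z)=\mathbf 0,\ \ L_a(\mathbf p,\mathbf q,\mathbf z)\in\mathcal K_a\text{ for }a\in[N]\},$$

where $f,L_0,\dots,L_N$ are affine and each $\mathcal K_a\subseteq\mathbb R^r$ is convex. It is *$\epsilon$-accurate* for $\mathbf C$ if $|\operatorname{val}(\mathbf p,\mathbf q)-\operatorname{OT}(\mathbf p,\mathbf q)|\le\epsilon$ for all probability vectors $\mathbf p,\mathbf q$.

The program may depend on $\mathbf C$ in any way. Variables and equations are not counted, and the affine maps may be dense. Linear programs have width 1. Exponential and power cone programs have width 3. So do second-order cone programs, since a cone of dimension $t$ splits into at most $t$ cones of dimension at most 3.

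### 2.3 Non-negative Factorization

The non-negative rank of a matrix is the least number of non-negative rank-one matrices that sum to it. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. Yannakakis [1991] showed that it equals the non-negative rank of the slack matrix. Lemma 7 gives the analogue needed here: a small formulation splits any matrix of reduced costs, slightly shifted, into few non-negative matrices of rank at most $r+1$.

## 3 Methodology

We first state the bounds on formulation size. We then build a certificate on a small ground set. Last, we lift it to a transport problem on $n$ points.

### 3.1 Size of Formulations of the OT Distance

**Theorem 1.** *For every $\delta\in(0,1)$ and integer $r\ge1$, there are $\kappa,\epsilon_0>0$ such that the following hold for all sufficiently large $n$.*

*(i) There are points $\mathbf a_1,\dots,\mathbf a_n,\mathbf b_1,\dots,\mathbf b_n\in\{0,1\}^d$ with $d\le(\log n)^\kappa$ such that, for $C_{ij}=\|\mathbf a_i-\mathbf b_j\|_2^2$, every $n^{-\kappa/\log\log n}$-accurate formulation of width $r$ has size at least $n^{2-\delta}$.*

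*(ii) There is $\mathbf C\in\{0,1\}^{n\times n}$ for which every $\epsilon_0$-accurate formulation of width $r$ has size at least $n^{2-\delta}$.*

All proofs are in the appendix. The cost in (i) is also the $\ell_1$ distance, so the bound covers the 1-Wasserstein distance as well. We record two consequences.

**Corollary 2.** *Take the cost and accuracy of Theorem 1(i). Suppose that $\mathbf A\in\mathbb R_+^{n\times r_0}$ and a support of size $\rho$ for $\mathbf S$ are chosen from the cost alone. If optimizing over plans $\mathbf A\mathbf B^\top+\mathbf S$ with $\mathbf B,\mathbf S\ge0$ attains that accuracy for all marginals, then $nr_0+\rho\ge n^{2-\delta}$. A flow network with that accuracy has at least $n^{2-\delta}$ arcs, whatever intermediate nodes it uses.*

Indeed, both are formulations of width 1. Thus the non-convexity in the exact model of Liu et al. [2021] is essential: no convex formulation of bounded width and size $n\cdot\operatorname{poly}(\operatorname{rank}\mathbf C,1/\epsilon)$ can replace it.

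**Corollary 3.** *For every $\delta>0$ and all large $n$, some bipartite graph with $n$ vertices on each side has an edge polytope and a stable set polytope of extension complexity at least $n^{2-\delta}$.*

These polytopes are the convex hulls of the incidence vectors of the edges and of the stable sets, respectively.

On regular supports, general formulations can be much smaller than the flow network of Auricchio et al. [2018]. We combine their decomposition with the formulation of the permutahedron by Goemans [2015].

**Proposition 4.** *The squared Euclidean cost on the grid $[L]^d$, with $n=L^d$ and $L\ge2$, has an exact linear formulation of size $O(n\log n)$.*

### 3.2 Construction

We use hyperplane separation, as in Rothvoß [2017]. We seek a linear functional that is large on a matrix of reduced costs and small on every bounded non-negative matrix of low rank. The main obstacle is that a constraint may be tailored to one source point and serve all $n$ pairs containing it, and likewise for one target point. The functional must therefore work when either endpoint is known completely.

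**Parameters.** Given $\delta$ and $r$, choose constants in the following order.

- Let $g=\lceil160(7r+46)/\delta\rceil$.
- Take an integer $h\ge g$ with $2h^g(1-2^{-g})^h<1$, and put $\theta=1/(32h)$.
- Take an integer $b\ge2$ with $\gamma:=(1-\theta)^{-b}-1\ge2ghb^2+2$.
- Put $D=(16\cdot3^bb)^2$ and $\sigma=1/(2D)$, and take $\xi$ from Lemma 8.
- Take an integer $c\ge8g$ with $g/(4c)\le\xi$ and $\theta^{g/(4c)}\ge e^{-1/48}$.

Let $k$ be a multiple of $chb$ that is sufficiently large in terms of these constants. Put $\ell=k/(chb)$ and $\Delta=gk/4$.

**Cells and lines.** The ground set $V$ consists of $h$ *left cells* and $h$ *right cells*, which are disjoint and have $k$ points each. By Lemma 8, each cell carries a family of $b$-subsets, called *lines*, with these properties.

- **(H1)** Every point lies on at most $D$ lines.
- **(H2)** Every set of at least $k/2$ points of a cell contains a line.
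- **(H3)** If $|U|\le\xi k$, at most $2|U|$ lines meet $U$ in two or more points.

Summing over cells, (H3) holds for all $U\subseteq V$ of that size.

A set *fills* a cell if it contains $\ell$ disjoint lines of that cell. It *blocks* the cell if its complement does not fill it. Since $\ell b\le k/8$, repeated use of (H2) shows that

$$\text{any set of at least }5k/8\text{ points of a cell fills it.}\tag{1}$$

**Two intersecting families.** Orient every pair consisting of a left cell and a right cell so that, for any $g$ cells on one side, some cell on the other side points to none of them. A random orientation fails with probability at most $2h^g(1-2^{-g})^h<1$, as in Erdős [1963].

Let $\mathcal A$ consist of the sets that block some left cell and fill every cell to which that cell points. Define $\mathcal B$ in the same way from the right cells. Put

$$s(x,y)=1-1_{\mathcal A}(x)-1_{\mathcal B}(y).$$

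Suppose $x\in\mathcal A$ and $y\in\mathcal B$. One of the two blocked cells points to the other. The latter is blocked by one of $x,y$ and filled by the other, so $x\cap y\ne\emptyset$. Hence $s(x,y)\in\{0,1\}$ whenever $x$ and $y$ are disjoint. The use of two kinds of cells was suggested by the two-coloured intersecting hypergraphs of Balodis et al. [2021].

**Certificate.** Let $(\omega_t,\omega'_t)=(1,c)$ for $t$ in a left cell, and $(\omega_t,\omega'_t)=(c,1)$ for $t$ in a right cell.

**Proposition 5.** *There are functions $w^+,w^-:2^V\times2^V\to[0,5]$ with the following properties, where $w=w^+-w^-$.*

*(a) Both are supported on disjoint pairs with $\omega(x),\omega'(y)\le3k$, and $\sum_{x,y}|w(x,y)|\le2^{|V|+3}$.*

*(b) $\sum_{x,y}w(x,y)s(x,y)\ge1/2$.*

*(c) Let the subcube $\mathcal J$ fix $U$. If $\omega'(U)\le\Delta$, then $w^-(\mathcal J,y)\ge2w^+(\mathcal J,y)$ for every $y$. If $\omega(U)\le\Delta$, then $w^-(x,\mathcal J)\ge2w^+(x,\mathcal J)$ for every $x$.*

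The sets in (a) have weight at most $3k$, while (c) reaches weight $gk/4$. This ratio can be made arbitrarily large, which is what brings the exponent close to 2.

### 3.3 Complexity Analysis

**Lifting.** Given $n$, put

$$M=\lceil n^{40/(gk)}\rceil,\qquad m=M^{c+1},\qquad d=|V|m,\qquad \epsilon=2^{-|V|-7}.$$

Support points will be subsets of the $d$-element set $V\times[m]$. A *pointer* $I\in[m]^V$ reads from such a set $X$ the pattern $X_I=\{t:(t,I_t)\in X\}$. Disjoint sets have disjoint patterns, so each pointer will give a pair of feasible potentials.

**Proposition 6.** *Suppose $M\ge k^{13}$. There are sets $X^1,\dots,X^n,Y^1,\dots,Y^n\subseteq V\times[m]$ with the following property. Let $\mathcal E=\{(i,j):X^i\cap Y^j=\emptyset\}$, and let $\mathbf Z^*$ be the matrix*

$$Z^*_{(i,j),I}=s(X^i_I,Y^j_I)+3\epsilon,\qquad (i,j)\in\mathcal E,\quad I\in[m]^V.$$

*Every decomposition of $\mathbf Z^*$ into a sum of non-negative matrices of rank at most $r+1$ has at least $n^{2-\delta/2}$ terms.*

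**Sampling.** The sets are drawn at random. We first show that a fixed, sufficiently spread distribution on pointers very rarely correlates with the lifted certificate, even with one endpoint fixed. This step adapts the decomposition into dense sources from communication lifting [Göös et al., 2016, 2017; Kothari et al., 2017]. We then replace distributions by short lists of pointers, using Maurey's empirical method, so that a union bound covers all of them.

## Conclusion

We have shown that the exponent 2 in the size of Kantorovich's program is optimal among convex formulations of bounded width, even for costs of polylogarithmic rank. The hard instances are not explicit, and the constants grow quickly as $\delta\to0$. The result does not bound the running time of algorithms that adapt to a given pair of marginals. It also leaves open scattered supports in fixed dimension and semidefinite constraints of unbounded order.

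## A Omitted Proofs

### A.1 Auxiliary Lemmas

**Lemma 7.** *Suppose $\mathbf C$ has an $\epsilon$-accurate formulation of size $N$ and width $r$, with $\epsilon>0$. Let $(\mathbf u^I,\mathbf v^I)$ be a finite family of feasible potentials. Then the matrix with entry $C_{ij}-u^I_i-v^I_j+3\epsilon$ in row $(i,j)$ and column $I$ is a sum of $N+2n+1$ non-negative matrices of rank at most $r+1$.*

**Proof:** Add the $2n$ constraints $\mathbf p,\mathbf q\ge0$ and the equations stating that both vectors have sum 1. Work in the affine space defined by all the equations, and let $\mathcal F$ be the feasible set. The affine function

$$\varphi_I=f+\epsilon-\langle\mathbf u^I,\mathbf p\rangle-\langle\mathbf v^I,\mathbf q\rangle$$

is non-negative on $\mathcal F$.

For each of the $N+2n$ constraints, put $\mathcal F_a=L_a^{-1}(L_a(\mathcal F))$. Then $\mathcal F=\bigcap_a\mathcal F_a$. A relative interior point of $\mathcal F$ lies in the relative interior of every $\mathcal F_a$ [Rockafellar, 1970, Theorems 6.6 and 6.7]. Under this condition, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [Rockafellar, 1970, Corollary 16.4.1]. Thus $\varphi_I=\sum_a\varphi_{I,a}$, where $\varphi_{I,a}$ is affine and non-negative on $\mathcal F_a$.

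The set $\mathcal F_a$ is invariant under translation in every direction along which $L_a$ is constant. Being bounded below on it, $\varphi_{I,a}$ is constant in these directions. It is therefore an affine function of the $r$ coordinates of $L_a$.

For each $(i,j)$, choose $\zeta_{ij}\in\mathcal F$ whose marginals are the point masses at $i$ and $j$, with $f(\zeta_{ij})\le C_{ij}+2\epsilon$. Then

$$C_{ij}-u^I_i-v^I_j+3\epsilon=\big(C_{ij}+2\epsilon-f(\zeta_{ij})\big)+\sum_a\varphi_{I,a}(\zeta_{ij}).$$

Each term defines a non-negative matrix of rank at most $r+1$. ∎

**Lemma 8.** *Let $b\ge2$ and $D=(16\cdot3^bb)^2$. There is $\xi>0$ such that, for all large $k$, some family of $b$-subsets of $[k]$ satisfies (H1)–(H3).*

**Proof:** Put $Q=16\cdot3^b$, and draw $Qk$ independent uniform $b$-subsets.

A fixed set of size $\lceil k/2\rceil$ contains each draw with probability at least $3^{-b}$. By Chernoff's bound, it contains fewer than $8k$ draws with probability at most $e^{-2k}$. So with probability $1-o(1)$, every such set contains at least $8k$ draws.

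Delete every draw that has a point lying in at least $D$ other draws. By Markov's inequality, the expected number deleted is at most $Qk\cdot b\cdot Qb/D=k$. With probability at least $3/4$, at most $4k$ are deleted. These two events give (H1) and (H2).

A draw meets a set of size $u$ at least twice with probability at most $(bu/k)^2$. Hence (H3) fails at size $u$ with probability at most

$$\Big(\frac{ek}{u}\Big)^u\Big(\frac{eQk}{2u}\Big)^{2u}\Big(\frac{bu}{k}\Big)^{4u}=\Big(\frac{e^3Q^2b^4u}{4k}\Big)^u.$$

For small enough $\xi$ and $u\le\xi k$, this is at most $10^{-u}$. The total failure probability is at most $1/4+1/9+o(1)<1$. ∎

### A.2 Proofs for Sec. 3.1

The first two proofs use Proposition 6, which is proved independently in A.4.

**Proof of Theorem 1:** For (i), let $k$ be the largest multiple of $chb$ not exceeding $3\log n/(g\log\log n)$. For large $n$,

$$k^{13}\le(\log n)^{40/3}\le M\le\lceil(\log n)^{20}\rceil.$$

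So Proposition 6 applies. For a suitable $\kappa$, we have $d\le(\log n)^\kappa$ and $\epsilon\ge n^{-\kappa/\log\log n}$.

Let $\mathbf a_i$ be the incidence vector of $X^i$, and $\mathbf b_j$ that of the complement of $Y^j$. Then

$$C_{ij}=d-|X^i|-|Y^j|+2|X^i\cap Y^j|.$$

Define

$$u^I_i=d-|X^i|+1_{\mathcal A}(X^i_I),\qquad v^I_j=-|Y^j|+1_{\mathcal B}(Y^j_I)-1.$$

The reduced cost is $2|X^i\cap Y^j|+s(X^i_I,Y^j_I)$. It is non-negative, because $s\ge-1$ always and $s\ge0$ on $\mathcal E$. Restricted to the rows in $\mathcal E$, the matrix of Lemma 7 is $\mathbf Z^*$. Hence $N+2n+1\ge n^{2-\delta/2}$, which gives $N\ge n^{2-\delta}$ for large $n$.

For (ii), fix one sufficiently large $k$. Then $\epsilon_0=\epsilon$ is a constant, and $M\ge k^{13}$ for large $n$. Let $C_{ij}$ be 0 on $\mathcal E$ and 1 elsewhere. The same argument applies with $u^I_i=1_{\mathcal A}(X^i_I)$ and $v^I_j=1_{\mathcal B}(Y^j_I)-1$. ∎

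**Proof of Corollary 3:** Take the bipartite graph with edge set $\mathcal E$. For each $I$, the left vertices with $X^i_I\in\mathcal A$ and the right vertices with $Y^j_I\in\mathcal B$ form a stable set. An edge and a stable set share at most one vertex, and $s(X^i_I,Y^j_I)$ is the slack in this inequality. It can be read as a valid inequality for either polytope. By Yannakakis' theorem, an extension with $N$ facets gives $\mathbf Z^*$ non-negative rank at most $N+2$. Now apply Proposition 6. ∎

**Proof of Proposition 4:** For $\mathbf z\in\mathbb R^t$, let

$$G(\mathbf z)=\sum_{i<j}|z_i-z_j|=\max_{\pi}\sum_i(2\pi(i)-t-1)z_i,$$

where $\pi$ ranges over the permutations of $[t]$. The convex hull of the vectors $(\pi(1),\dots,\pi(t))$ has extension complexity $O(t\log t)$ [Goemans, 2015]. By duality, $G(\mathbf z)$ is the minimum of a linear program with $O(t\log t)$ inequalities and with $\mathbf z$ on the right-hand side.

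First let $d=1$, and let $\mathbf p,\mathbf q\ge0$ have equal mass. Write $\mathbf P,\mathbf Q\in\mathbb R^{L-1}$ for their partial sums and $(\mathbf P;\mathbf Q)$ for the concatenation. The monotone coupling is optimal, so

$$\operatorname{OT}(\mathbf p,\mathbf q)=\int\Big(\sum_i1_{P_i<t}-\sum_i1_{Q_i<t}\Big)^2dt=G(\mathbf P;\mathbf Q)-2G(\mathbf P)-2G(\mathbf Q).$$

The second equality uses $(\sum_i\lambda_i\chi_i)^2=-\sum_{i<j}\lambda_i\lambda_j(\chi_i-\chi_j)^2$, valid when $\sum_i\lambda_i=0$. Since $\mathbf P$ and $\mathbf Q$ are sorted, $G(\mathbf P)$ and $G(\mathbf Q)$ are linear in the marginals. This gives size $O(L\log L)$.

For general $d$, take histograms $\mathbf p^0=\mathbf p,\mathbf p^1,\dots,\mathbf p^d=\mathbf q$ such that $\mathbf p^{a-1}$ and $\mathbf p^a$ have equal mass on each grid line parallel to axis $a$. The OT distance is the minimum, over such histograms, of the sum of the one-dimensional distances on these lines [Auricchio et al., 2018]. The total size is $d(n/L)\cdot O(L\log L)=O(n\log n)$. ∎

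### A.3 Proofs for Sec. 3.2

We define two random subsets of the union of the left cells.

- Under $\nu_0$, each point is included independently with probability $\theta$.
- Under $\pi_0$, each line is first *marked* independently with probability $\sigma$. Point $t$ is then included independently with probability $\theta_t$. Here $\theta_t=0$ if $t$ lies on a marked line, and $\theta_t=\theta(1-\sigma)^{-\deg t}$ otherwise, where $\deg t$ counts the lines through $t$.

By (H1), $\theta_t\le2\theta$. Under either law, the size of the set is therefore dominated by a binomial variable with mean $k/16$. It exceeds $k/8$ with probability at most $e^{-k/48}$.

Let $\nu,\pi$ be the restrictions of $\nu_0,\pi_0$ to sets of size at most $k/8$, without renormalization. Let $\nu',\pi'$ be the corresponding measures for the right cells.

**Lemma 9.** *Let $\mathcal J$ fix a set $U$ of at most $\Delta/c$ points, all in left cells. If $U^-$ contains $\ell$ disjoint lines, then $\pi(\mathcal J)\ge16\,\nu(\mathcal J)$.*

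**Proof:** Let $\mathcal L^+$ be the set of lines meeting $U^+$, and let $\mathcal L^-$ consist of $\ell$ disjoint lines inside $U^-$. These two families have no common member. All lines of $\mathcal L^+$ are unmarked with probability at least $\prod_{t\in U^+}(1-\sigma)^{\deg t}$. Thus

$$\pi_0(\mathcal J)\ge\theta^{|U^+|}\,\mathbb E\Big[\prod_{t\in U^-}(1-\theta_t)\ \Big|\ \mathcal L^+\text{ unmarked}\Big].$$

Condition also on the marks of $\mathcal L^-$, and suppose $j$ of these lines are marked. Their $jb$ points each contribute a factor 1. For any other $t\in U^-$, let $c_t$ count the lines of $\mathcal L^+\cup\mathcal L^-$ through $t$. Since $\sigma c_t\le1/2$ and $\theta\le1/5$, the conditional mean of $1-\theta_t$ is

$$1-\theta(1-\sigma)^{-c_t}\ge1-\theta(1+2\sigma c_t)\ge(1-\theta)e^{-\sigma c_t}.$$

The factors $1-\theta_t$ are non-negative increasing functions of the remaining marks, which are independent. By the inequality of Harris [1960], the mean of their product is at least the product of their means.

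A line of $\mathcal L^+$ through a point of $U^-$ meets $U$ at least twice. Since $|U|\le\Delta/c\le\xi k$, (H3) gives

$$\sum_tc_t\le2b|U|+|U|\le3b\Delta/c\le ghb^2\ell.$$

Now average over $j$, which is binomial with parameters $\ell$ and $\sigma$. As $\sigma\gamma\le\sigma2^b\le1$,

$$\frac{\pi_0(\mathcal J)}{\nu_0(\mathcal J)}\ge(1+\sigma\gamma)^\ell e^{-\sigma ghb^2\ell}\ge e^{\sigma\ell(\gamma/2-ghb^2)}\ge e^{\sigma\ell}\ge17$$

for large $k$. Finally, $\nu_0(\mathcal J)\ge\theta^{\Delta/c}\ge e^{-k/48}$. Hence $\pi(\mathcal J)\ge\pi_0(\mathcal J)-e^{-k/48}\ge16\nu_0(\mathcal J)\ge16\nu(\mathcal J)$. ∎

**Proof of Proposition 5:** Let $\mathcal A_0=\{x\in\mathcal A:\omega(x)\le3k\}$ and $\mathcal B_0=\{y\in\mathcal B:\omega'(y)\le3k\}$. Set both functions to zero on intersecting pairs. On disjoint pairs, put

$$w^+(x,y)=\nu(x)\nu'(y),$$

$$w^-(x,y)=\tfrac18\pi(x)\nu'(y)+\tfrac18\nu(x)\pi'(y)+2\cdot1_{\mathcal A_0}(x)\nu'(y)+2\,\nu(x)1_{\mathcal B_0}(y).$$

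The bounds on values and supports are immediate. The combined mass is at most $5/4+4\cdot2^{|V|}$, which proves (a).

By (1), a set of size at most $k/8$ blocks no cell, so $s=1$ on the support of $w^+$. The last two terms of $w^-$ are supported where $s=0$. Therefore $\sum ws\ge(1-e^{-k/48})^2-1/4\ge1/2$, which is (b).

For (c), it suffices by symmetry to treat a fixed $y$, with $\omega'(U)\le\Delta$. We may assume $w^+(\mathcal J,y)=\nu(\mathcal J)\nu'(y)>0$. Then $y$ lies in the right cells, $|y|\le k/8$, and $U^+$ lies in the left cells. The set $U$ has at most $\Delta/c$ points in left cells and at most $\Delta$ in right cells. There are two cases.

**(i)** *$U^-$ fills some left cell.* Sets in the supports of $\nu$ and $\pi$ automatically avoid $y$ and the right-cell points of $U^-$. Lemma 9 gives

$$w^-(\mathcal J,y)\ge\tfrac18\pi(\mathcal J)\nu'(y)\ge2\nu(\mathcal J)\nu'(y).$$

**(ii)** *$U^-$ fills no left cell.* At most $g$ right cells contain $k/4$ or more points of $U^-$. Choose a left cell $H$ that points to none of them. Every cell to which $H$ points has at least $5k/8$ points outside $U^-\cup y$. By (1), we can choose $\ell$ disjoint lines among these points.

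Let $x$ be the union of the chosen lines, $U^+$, and $H\setminus U^-$. Then $x\in\mathcal J$ and $x\cap y=\emptyset$. The set $x$ blocks $H$, because $H\setminus x\subseteq U^-$. Also

$$\omega(x)\le ch\ell b+\Delta/c+k\le3k.$$

Thus $x\in\mathcal A_0$, and $w^-(\mathcal J,y)\ge2\nu'(y)\ge2w^+(\mathcal J,y)$. ∎

### A.4 Proofs for Sec. 3.3

Assume $M\ge k^{13}$. Let $X$ and $Y$ be independent random subsets of $V\times[m]$. The set $X$ contains each $(t,a)$ independently with probability $M^{-\omega_t}$, and $Y$ does so with probability $M^{-\omega'_t}$. The product of these two probabilities is $1/m$.

Let $\mu,\mu'$ be the laws of $X_I,Y_I$, which do not depend on $I$. Define the lifted certificate

$$W(X,Y,I)=\frac{w(X_I,Y_I)}{\mu(X_I)\,\mu'(Y_I)}.$$

Since $M\ge2|V|$, we have $\mu(x)\ge M^{-\omega(x)}/2$ and $\mu'(y)\ge M^{-\omega'(y)}/2$. Proposition 5(a) then gives $|W|\le\Lambda:=20M^{6k}$.

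Put $\tau=e^{-|V|}/64$ and $R=M^k\le n^{80/g}$. For large $k$, and by the choice of $g$,

$$d\le R,\qquad 2^{|V|}+1\le R,\qquad 3\Lambda/\tau\le R^7,\qquad R^{7r+46}\le n^{\delta/2}.\tag{2}$$

Call a distribution $\beta$ on pointers *spread* if $\beta(I)\le n^3m^{-|V|}$ for every $I$. Write $W_\beta(X,Y)=\mathbb E_{I\sim\beta}W(X,Y,I)$.

**Lemma 10.** *Let $\beta$ be spread. For every fixed $Y$, we have $\Pr_X[W_\beta(X,Y)>\tau]\le n^{-8}$. The same holds with the roles of $X$ and $Y$ exchanged.*

**Proof:** The two statements are symmetric, so fix $Y$.

**Step 1: decomposition.** For each pattern $y$, start with the pointers satisfying $Y_I=y$. While the remaining ones have $\beta$-mass at least $n^{-2}$, let $\beta'$ be $\beta$ conditioned on them. Choose an inclusion-maximal $F\subseteq V$ for which some $\alpha\in[m]^F$ satisfies

$$\beta'(I_F=\alpha)\ge m^{-|F|}M^{\omega'(F)/2}.$$

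The empty set qualifies, so $F$ exists. Remove the remaining pointers with $I_F=\alpha$, and call them a *piece*.

The left side above is at most $n^5m^{-|F|}$. Hence $\omega'(F)\le10\log n/\log M\le\Delta$. By maximality of $F$, the law of $I$ conditioned on the piece satisfies

$$\Pr[I_S=\alpha']\le\prod_{t\in S}\frac{M^{\omega'_t/2}}{m}\qquad\text{for all }S\subseteq V\setminus F,\ \alpha'\in[m]^S.\tag{3}$$

The pieces do not depend on $X$. The pointers that lie in no piece have total mass at most $2^{|V|}n^{-2}$.

**Step 2: good pieces contribute at most zero.** Fix a piece and draw $I$ from its conditional law. Let $\chi_{t,a}=M^{\omega_t}1_{(t,a)\in X}-1$. For nonempty $S\subseteq V\setminus F$, put

$$\phi_S(X)=\mathbb E_I\prod_{t\in S}\chi_{t,I_t}.$$

Call the piece *good* for $X$ if $\sum_S|\phi_S(X)|\le1/3$.

Given $X$, the pattern $X_I$ lies in a single subcube $\mathcal J$ that fixes $F$. Take $x\in\mathcal J$ and $t\notin F$. Divide the indicator that $X_I$ agrees with $x$ at $t$ by the probability of this agreement under $\mu$. The result is $1+\chi_{t,I_t}$ if $t\in x$, and $1-\chi_{t,I_t}/(M^{\omega_t}-1)$ otherwise. Multiplying over $t\notin F$ and expanding gives

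$$\Big|\frac{\Pr_I[X_I=x]}{\mu(x)/\mu(\mathcal J)}-1\Big|\le\sum_S|\phi_S(X)|.$$

On a good piece, Proposition 5(c) therefore yields

$$\mathbb E_IW(X,Y,I)\le\frac{\frac43w^+(\mathcal J,y)-\frac23w^-(\mathcal J,y)}{\mu(\mathcal J)\,\mu'(y)}\le0.$$

**Step 3: a piece is rarely bad.** Put $K=gk$. Expand $\mathbb E_X\phi_S^{2K}$ using independent pointers $I^1,\dots,I^{2K}$ from the piece. Call $(l,t)\in[2K]\times S$ a *repeat* if $I^l_t=I^{l'}_t$ for some $l'<l$.

The variables $\chi_{t,a}$ are independent and centered, and $|\mathbb E\chi_{t,a}^j|\le M^{\omega_t(j-1)}$ for $j\ge2$. For fixed pointers, the expectation over $X$ thus vanishes unless there are at least $K|S|$ repeats. Its absolute value is always at most the product of $M^{\omega_t}$ over the repeats $(l,t)$.

Expose the pointers in order and apply (3). The probability that all members of a given subset of $[2K]\times S$ are repeats is at most the product of $2KM^{\omega'_t/2}/m$ over that subset. Each repeat therefore carries a combined factor

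$$2KM^{\omega_t+\omega'_t/2}/m=2KM^{-\omega'_t/2}\le2K/\sqrt M\le1.$$

There are at most $4^{K|S|}$ possible sets of repeats, so

$$\mathbb E_X\phi_S^{2K}\le(8K/\sqrt M)^{K|S|}.$$

Put $\eta=(8K)^{1/2}M^{-1/4}$. Since $M\ge k^{13}$ and $k$ is large, $6|V|\eta\le M^{-1/8}$. By Minkowski's inequality, the $L^{2K}$ norm of $\sum_S|\phi_S|$ is at most $(1+\eta)^{|V|}-1\le2|V|\eta$. By Markov's inequality, the piece is bad with probability at most

$$(6|V|\eta)^{2K}\le M^{-gk/4}\le n^{-10}.$$

Consequently, the bad pieces have total $\beta$-mass at most $n^{-2}$, except with probability at most $n^{-8}$. Outside that event, (2) gives $W_\beta\le\Lambda(2^{|V|}+1)n^{-2}\le\tau$. ∎

Now draw $X^1,\dots,X^n$ and $Y^1,\dots,Y^n$ as mutually independent copies of $X$ and $Y$.

**Lemma 11.** *With probability at least $1-n^{-5}$, the following holds for all spread $\beta$ simultaneously: fewer than $R^{32}$ pairs $(i,j)$ satisfy $W_\beta(X^i,Y^j)>3\tau$.*

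**Proof:** Fix a spread $\beta$, and draw from it a list of $R^{15}\ge9d\Lambda^2/\tau^2$ independent pointers. Let $\widehat W$ be the average of $W$ over the list. By Hoeffding's inequality, $|\widehat W-W_\beta|>\tau$ at a given $(X,Y)$ with probability at most $2e^{-9d/2}$. There are only $4^d$ pairs $(X,Y)$, so some list has error at most $\tau$ everywhere.

For such a list, the set $\Gamma=\{(X,Y):\widehat W>2\tau\}$ satisfies

$$\{W_\beta>3\tau\}\subseteq\Gamma\subseteq\{W_\beta>\tau\}.$$

Put $a=R^{16}$. As $\beta$ varies, at most $m^{|V|R^{15}}\le2^{dR^{15}}\le2^a$ sets $\Gamma$ arise. They do not depend on the sampled sets $X^i,Y^j$.

Fix one $\Gamma$, and consider the bipartite graph $\{(i,j):(X^i,Y^j)\in\Gamma\}$. If it has at least $a^2$ edges, then by Kőnig's theorem it contains a matching or a star with $a$ edges. The edges of a given matching appear independently. The edges of a given star appear independently once we condition on the set at its centre. In both cases, Lemma 10 bounds the probability that all $a$ edges appear by $n^{-8a}$.

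A union bound over $\Gamma$ and over the edge sets gives failure probability at most $2^an^{2a}n^{-8a}\le n^{-5}$. ∎

**Proof of Proposition 6:** For a matrix $\mathbf Z$ indexed like $\mathbf Z^*$, define

$$\Phi(\mathbf Z)=\sum_{(i,j)\in\mathcal E}\mathbb E_I\big[(W(X^i,Y^j,I)-4\tau)\,Z_{(i,j),I}\big],$$

where $I$ is uniform. Note that $0\le\mathbf Z^*\le2$.

**The value on $\mathbf Z^*$.** Fix $i,j,I$. Consider the event that $X^i$ and $Y^j$ share no element outside the positions read by $I$. It has probability $(1-1/m)^{|V|(m-1)}\ge e^{-|V|}$, and it is independent of the two patterns. The function $w$ vanishes on intersecting patterns, and Proposition 5(a,b) gives

$$\sum_{x,y}w(x,y)\big(s(x,y)+3\epsilon\big)\ge\tfrac12-3\epsilon\,2^{|V|+3}\ge\tfrac14.$$

Therefore

$$\mathbb E\,\Phi(\mathbf Z^*)\ge n^2\big(e^{-|V|}/4-8\tau\big)=8\tau n^2.$$

Since $\Phi(\mathbf Z^*)\le2\Lambda n^2$ always, the inequality

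$$\Phi(\mathbf Z^*)\ge4\tau n^2\tag{4}$$

holds with probability at least $2\tau/\Lambda$, which exceeds $n^{-5}$ by (2). Fix sets $X^i,Y^j$ for which both (4) and the conclusion of Lemma 11 hold.

**The value on one summand.** Let $\mathbf Z$ be a term in a decomposition of $\mathbf Z^*$. Then $0\le\mathbf Z\le2$ and $\operatorname{rank}\mathbf Z\le r+1$. The rows with mean below $2n^{-3}$ contribute at most $2\Lambda$ to $\Phi(\mathbf Z)$ in total.

Every other row, normalized to have sum 1, is a spread distribution $\beta_{ij}$. These distributions lie in the $\ell_1$ unit ball of a space of dimension at most $r+1$. Choose a maximal $(\tau/\Lambda)$-separated subset $\mathcal N$ of them. The usual volume bound gives

$$|\mathcal N|\le(1+2\Lambda/\tau)^{r+1}\le R^{7r+7}.$$

Row $(i,j)$ contributes positively only if $W_{\beta_{ij}}(X^i,Y^j)>4\tau$. In that case, a member $\beta\in\mathcal N$ within distance $\tau/\Lambda$ of $\beta_{ij}$ has $W_\beta(X^i,Y^j)>3\tau$. By Lemma 11, there are at most $R^{7r+39}$ such rows. Each contributes at most $2\Lambda$, so

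$$\Phi(\mathbf Z)\le4\Lambda R^{7r+39}.\tag{5}$$

The functional $\Phi$ is linear. By (4), (5) and (2), the number of summands is at least

$$\frac{\tau n^2}{\Lambda R^{7r+39}}\ge\frac{n^2}{R^{7r+46}}\ge n^{2-\delta/2}.\qquad∎$$
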